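\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\VV}{\mathbb V}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\low}{\mathrm{low}}

\begin{document}

\title{How much information survives in deep, sparse random feedforward social networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rational agents who pass estimates through a layered network lose information when the estimates they hear share sources. We quantify this loss in deep, sparse random networks of Bayesian agents with Gaussian measurements. We assume that edges are independent, with rates set by bounded popularities and attentions, that layers stay large and do not widen, and that the expected number of paths grows geometrically with depth. With $N$ comparably precise measurements in the first layer, the variance of the final estimate is then asymptotically at most an explicit quantity of order $1/N$. For layers of equal size this holds at any subexponential depth. The bound is attained if the network narrows polynomially in its early layers and the measurements are concentrated near the first layer. In particular, consider a uniform random pyramid with mean out-degree $m>1$, in which only first-layer agents make measurements, all equally precise. The surviving fraction of information tends to $1-1/m$, and the rational final estimate is asymptotically that of naive agents who ignore redundancy. We also find the precision of individual agents up to the depth at which it saturates.
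\end{abstract}

\maketitle

\section{Introduction}

Most of what we believe was measured by someone else, and has reached us through a long succession of intermediaries. Each of them listened to a handful of people and passed on a single opinion. What fraction of the original evidence is left at the end? Whose evidence is it? Does it help if every intermediary reasons perfectly?

For agents who follow a fixed rule, such questions are well understood. Under repeated averaging \citep{degroot}, the influence of a measurement is set by the centrality of the agent who made it \citep{dvz,gj}. Naive agents who treat all their inputs as independent \citep{er10} weight each measurement by the number of paths along which it arrives \citep{dh20}. These rules are linear, and can be analyzed on sparse random graphs \citep{bcs,fernandes}.

Rational agents are harder to analyze, because the weights each of them uses depend on the whole network upstream. Much of the literature asks whether they eventually learn the truth \citep{banerjee,bhw,adlo}. With Gaussian measurements one can also ask how much they learn. Agents who talk repeatedly and remember everything recover all the information in a connected network \citep{dvz,mot}. \citet{sbbmj} showed that this fails in feedforward networks. They gave conditions for the absence of any loss, and found a sharp threshold for this property in dense three-layer random networks. They also conjectured that large variance requires agents of disproportionate out-degree, and that the biases of such agents are overrepresented downstream.

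Later work has quantified the loss in other settings. \citet{dh26} found the exact rate of learning in symmetric layered networks in which every agent makes a measurement. For random networks, they note that confounding disappears when the mean degree is below one, prove that it is severe in a particular early generation of a regular model, and treat later generations by simulation. \citet{krr} and \citet{bateni1,bateni2} give worst-case bounds and optimal designs for networks of least-squares agents. To our knowledge, it was not known whether rational agents in a deep random network of bounded mean degree retain a positive fraction of the information.

Here we show that they do, for networks with independent edges and bounded heterogeneity, whose layers stay large and do not widen, and in which paths multiply from layer to layer. The final variance is asymptotically at most an explicit sum $V$, with one term for each layer (Theorem~\ref{T:upper}). In networks that narrow early, which we call convergent, the variance is asymptotically equal to $V$ (Theorem~\ref{T:exact}). This gives quantitative forms of both conjectures above for this class of networks. We also describe how individual agents approach the precision $1/V$ (Theorem~\ref{T:agent}). For the final agent of a network that does not narrow, we prove only the upper bound on the variance.

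A small example shows what is at stake. Three agents make measurements of unit variance. One intermediary hears the first two, and another hears the last two. This is the W-motif of \citet{sbbmj}. An agent who hears both intermediaries uses the weights $(\frac14,\frac12,\frac14)$, which are proportional to the path counts $(1,2,1)$. Now add a third intermediary who hears only the middle agent. The path counts become $(1,3,1)$, and the naive variance rises from $3/8$ to $11/25$. A rational agent instead subtracts the duplicated measurement, as in \citet{er14}, and obtains the ideal variance $1/3$.

Both patterns are abundant in a sparse random network, so one might expect rational agents to do substantially better than naive ones. We will show that in deep random pyramids they do not. The two final estimates are asymptotically the same.

\section{The Model}

The network has layers $\cL_1,\dots,\cL_{n-1}$ of sizes $N=L_1,\dots,L_{n-1}$. Each agent hears some agents in the preceding layer, called its parents. Layer $n$ is a single final agent who hears all of $\cL_{n-1}$.

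Each agent $i$ other than the final one has a precision $w_i\ge0$. If $w_i>0$ we call $i$ a \textbf{source}, and it makes an independent measurement $x_i\sim\mathcal N(s,1/w_i)$ of an unknown parameter $s$. In the model of \citet{sbbmj}, all sources lie in $\cL_1$. Agents have a flat prior, know the graph and the precisions, and report their posterior means. An agent with no information stays silent. We write $r_v$ for the posterior precision of agent $v$. The final agent has estimate $\hat s$ and precision $r=1/\Var(\hat s)$, where $\Var$ refers to measurement noise in a given graph.

\paragraph{Estimates as Projections}
On vectors indexed by the sources, define
\[
\ip gh=\sum_jw_jg(j)h(j).
\]
Let $\one$ be the all-ones vector. Let $e_v$ be the indicator vector of $v$, with $e_v=0$ if $v$ is not a source. A vector $h$ represents the statistic $\sum_jw_jh(j)x_j$, which has mean $s\ip\one h$. Covariances of statistics are inner products.

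Suppose an agent knows the statistics in a subspace $U$, and let $u=P_U\one$ be the orthogonal projection of $\one$ onto $U$. The statistics in $U$ orthogonal to $u$ have mean zero and are independent of the statistic $u$. The agent therefore has precision $\|u\|^2=\ip\one u$ and estimate $\sum_jw_ju(j)x_j/\|u\|^2$. The whole process is thus given by
\begin{equation}
u_v=P_v\one,\qquad r_v=\|u_v\|^2,
\end{equation}
where $P_v$ projects onto the span of $e_v$ and the vectors $u_i$ of the parents of $v$ \citep[compare][]{mot,krr}. In particular, precision cannot decrease along an edge.

We will use the function $\Psi(h)=2\ip\one h-\|h\|^2$. It satisfies $\Psi(P_U\one)=\|P_U\one\|^2$, and
\begin{equation}\label{E:pyth}
\Psi(P_U\one)-\Psi(h)=\|P_U\one-h\|^2\qquad(h\in U).
\end{equation}

\paragraph{Random Connections}
Each agent has a deterministic \textbf{attention} $a_i$ and \textbf{popularity} $b_i$. For $i\in\cL_k$ and $v\in\cL_{k+1}$, the number of edges from $i$ to $v$ is an independent Poisson variable $A_{vi}$ with mean
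\[
\lambda_{vi}=a_vb_i/L_k,
\]
as in \citet{nr}. Repeated edges tell a rational agent nothing new, so this is the model in which $v$ hears $i$ independently with probability $1-e^{-\lambda_{vi}}$. Popularities in $\cL_{n-1}$ play no role, and we take them to be equal. For $k\ge2$ put
\[
d_k=\frac1{L_k}\sum_{i\in\cL_k}a_ib_i,\qquad m_k=\frac{d_kL_k}{L_{k-1}},\qquad D_k=d_2\cdots d_k,
\]
and let $D_1=1$. If all $b_i=1$, then $d_k$ is the mean in-degree of layer $k$, and $m_k$ is the mean out-degree of layer $k-1$.

We consider sequences of networks with $N\to\infty$, and make the following assumptions throughout, for fixed constants $C_0,\gamma>1$.
\begin{enumerate}
\item[(H1)] $a_i,b_i\in[1/C_0,C_0]$ and $w_i\le C_0$ for all $i$, and $w_i\ge1/C_0$ for $i\in\cL_1$.
\item[(H2)] $L_k\le L_{k-1}$ and $m_k\ge\gamma$ for $2\le k\le n-1$.
\item[(H3)] $n\to\infty$, and $\sum_{k<n}e^{-cL_k}\to0$ for every $c>0$.
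\end{enumerate}
The last condition keeps the network from falling apart. For layers of equal size it allows any depth with $\log n=o(N)$. The symbols $\PP$, $\E$, $o_P$ and $O_P$ refer to the random graph.

\paragraph{Path Counts}
Let $f(j,v)$ be the number of directed paths from $j$ to $v$, counting repeated edges separately, with $f(v,v)=1$. If $f(j,v)>0$, then $j$ is an ancestor of $v$, and $v$ is a descendant of $j$. The vector $u_v$ is supported on the ancestors of $v$. Define $p_v(j)=f(j,v)$ for sources $j$, so that
\begin{equation}\label{E:naive}
p_v=e_v+\sum_iA_{vi}p_i,\qquad\text{and put}\qquad \nu_v=\ip\one{p_v}.
\end{equation}
Naive agents who treat all incoming edges as independent follow Eq.~\eqref{E:naive}, and $\nu_v$ is the precision they believe they have. Their final estimate, $\hat s_{\rm naive}$, weights $x_j$ in proportion to $w_j$ times the number of paths from $j$ to the final agent.

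\paragraph{The Limiting Variance}
For $i\in\cL_k$, put
\[
\beta_i=\frac{b_i}{L_kD_k},\qquad T_k=\sum_{l\le k}\sum_{j\in\cL_l}w_j\beta_j,\qquad T=T_{n-1}.
\]
The number $\beta_i$ is proportional to the expected number of paths from $i$ to the final agent. The mean $\bar\nu_v=\E\nu_v$ equals $w_v$ on $\cL_1$, and $w_v+a_vD_kT_k$ on $\cL_{k+1}$. Our results are expressed through
\begin{equation}\label{E:V}
V=\frac1{T^2}\sum_{k=1}^{n-1}\sum_{i\in\cL_k}\bar\nu_i\beta_i^2 .
\end{equation}
Here $T$ is of order one, and layer $k$ contributes a term of order $1/(L_kD_k)\le\gamma^{1-k}/N$. Hence $V$ is of order $1/N$.

\paragraph{Example}
Suppose that only the first layer measures, with $w_i=1$, and that $a_i=d$ and $b_i=1$ for all $i$. Then
\[
V=\sum_{k=1}^{n-1}\frac1{L_kd^{k-1}} .
\]
The denominator is the expected number of paths from layer $1$ to layer $k$. The layers thus act like resistors in series, and the first term is the variance of the ideal estimate based on all measurements.

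\section{Results}

\subsection{Information That Survives Depth}

Once an agent has many more than $\sqrt N$ sources among its ancestors, its parents typically share some of them. After a number of layers of order $\log N$, they share a positive fraction. Our first result shows that the resulting losses remain bounded.

\begin{theorem}\label{T:upper}
Under (H1)--(H3), $\Var(\hat s)\le(1+o_P(1))V$.
\end{theorem}

The proof is in \ref{S:upper}. The theorem does not follow by comparing each rational agent with a naive one. A rational agent minimizes its own variance, and in doing so it may make its estimate more redundant for those downstream.

\subsection{Variance and Bias in Convergent Networks}

We next give conditions under which the bound is exact.

\begin{defn}
The networks are \textbf{convergent} if
\begin{enumerate}
\item[(i)] for some fixed $\delta>0$, there is a layer $k_0\le n-1$ with $D_{k_0}\le N^{1/10}$ and $L_{k_0}\le N^{1-\delta}$;
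\item[(ii)] $\sum_{i\in\cL_k}w_i\le C_0\gamma^{1-k}N$ for every $k$.
\end{enumerate}
\end{defn}

Condition (i) holds if the widths shrink geometrically during the first $c\log N$ layers, for some $c>0$. Condition (ii) holds if only the first layer measures. After decreasing $\gamma$, it also holds if the widths shrink geometrically throughout.

\begin{theorem}\label{T:exact}
In convergent networks satisfying (H1)--(H3),
\[
\Var(\hat s)=(1+o_P(1))V .
\]
If also $\sum_{k<n}1/L_k\to0$, then $\Var(\hat s-\hat s_{\rm naive})=o_P(V)$, and the $\ell^1$ distance between the weights that the two estimates give to the measurements is $o_P(1)$.
\end{theorem}

The theorem and its two corollaries are proved in \ref{S:exact}. The first corollary gives the fraction of information that survives.

\begin{cor}\label{C:fraction}
Fix $d\ge m>1$, and let $L_k=\lceil N(m/d)^{k-1}\rceil$ and $a_i=d$. Suppose that only the first layer measures, with $w_i=1$. Let the popularities satisfy (H1), with mean $1$ in every layer and mean square $\chi+o(1)$ in each fixed layer.
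\begin{enumerate}
\item[(a)] (Pyramids.) If $d>m$, $L_{n-1}\to\infty$, and $L_{n-1}\le N^{1-\delta}$ for a fixed $\delta>0$, then
\[
\frac rN\to\frac1\chi\Big(1-\frac1m\Big)\quad\text{in probability},
\]
and all conclusions of Theorem~\ref{T:exact} hold.
\item[(b)] (Equal layers.) If $d=m$, $n\to\infty$ and $\log n=o(N)$, then $r/N\ge(1-1/m)/\chi-o_P(1)$.
\end{enumerate}
\end{cor}

For uniform connection probabilities, $\chi=1$. A uniform pyramid in which each agent is heard by two others on average therefore keeps half of its information. The limit does not depend on the in-degree $d$. Since agent $i$ has asymptotically Poisson out-degree with mean $mb_i$, the limit equals $m(m-1)$ divided by the second factorial moment of the out-degree. For fixed $m$, it is small precisely when the out-degrees are very unequal.

\paragraph{Propagation of Biases}
Suppose that first-layer agent $j$ reports $x_j+\mu_j$, and that the other agents are unaware of this. Let $o_j=\sum_vA_{vj}$ be its out-degree.

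\begin{cor}\label{C:bias}
Consider convergent networks satisfying (H1)--(H3), in which only the first layer measures and second-layer agents are equally popular. Let the biases satisfy $|\mu_j|\le1$. They may depend on the edges between the first two layers, but on no others. Then the bias of $\hat s$ is
\[
\frac{\sum_jw_jo_j\mu_j}{\sum_jw_jo_j}+o_P(1).
\]
\end{cor}

Biases thus enter in proportion to out-degree, although every agent knows the out-degrees.

\subsection{The Precision of Individual Agents}

The next result does not require the network to narrow.

\begin{theorem}\label{T:agent}
Assume (H1)--(H3). For any deterministic sequence of agents $v\in\cL_k$ with $D_k\le N\log N$,
\begin{equation}\label{E:agent}
r_v=\frac{\nu_v}{1+V\nu_v}+o_P\big(\min\{D_k,N\}\big).
\end{equation}
\end{theorem}

The proof is in \ref{S:agent}. When $\nu_v$ is of the order of its mean, the variance of the agent's estimate is asymptotically $V+1/\nu_v$. It is the variance a naive agent would claim, plus a floor common to everyone. Precision grows geometrically, and saturates over a bounded number of layers around $D_k=N$.

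\paragraph{Example}
Let all layers have size $N$, with $a_i=d>1$ and $b_i=1$. If only the first layer measures, with unit precision, then $1/V\sim(1-1/d)N$. If every agent measures with unit precision, then $\bar\nu_i=(d^k-1)/(d-1)$ on $\cL_k$ and $T\to d/(d-1)$. Eq.~\eqref{E:V} then gives $1/V\sim(1+1/d)N$. About $N\log_dN$ measurements have been made by the time precision saturates, but the level reached is that of fewer than $2N$.

\subsection{Why Rational Agents Follow the Path Counts}

Covariance matrices in a sparse network can be singular or nearly so, and we avoid inverting them. We instead compare $u_v$ with a multiple of $p_v$. Below, $|h|$ denotes the coordinatewise absolute value.

\begin{prop}\label{P:step}
In any feedforward network, let $\omega_v>0$ be numbers that do not decrease along edges. Put $t_v=p_v/\omega_v$ and $\Delta_v=u_v-t_v$. Then
\[
\|\Delta_v\|^2\le g_v+\Big\|\sum_iA_{vi}|\Delta_i|\Big\|^2,\qquad\text{where }g_v=\|P_v(\one-t_v)\|^2 .
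\]
\end{prop}

\begin{proof}
Let $\bar\Delta=\sum_iA_{vi}(\omega_i/\omega_v)\Delta_i$. By Eq.~\eqref{E:naive}, the vector $t_v+\bar\Delta=(e_v+\sum_iA_{vi}\omega_iu_i)/\omega_v$ lies in the range of $P_v$. Therefore
\[
\Delta_v=P_v(\one-t_v)+(I-P_v)\bar\Delta .
\]
The two terms are orthogonal, and $|\bar\Delta|\le\sum_iA_{vi}|\Delta_i|$.
\end{proof}

The second term in the bound is inherited from the parents. Until shortly before saturation, each source is an ancestor of only a small part of a layer, so the inherited deviations are nearly orthogonal. Their relative size is amplified by only a power of $\log N$ in total.

The term $g_v$ is what the agent could gain by correcting $t_v$. To correct for path counts, it would have to adjust the weights of a positive fraction of the sources separately. But everything it knows about them has passed through far fewer than $N$ agents. In \ref{S:neck} we show that such a bottleneck leaves almost nothing to gain. The same fact gives the lower bound on the variance in Theorem~\ref{T:exact}.

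\section{Conclusion}

In the sparse random networks we considered, the cost of redundancy is bounded by a series whose terms decay geometrically with depth. In convergent networks the series gives the cost exactly. The loss is then determined by fluctuations in how often the earliest agents are heard. In pyramids, complete knowledge of the network and unlimited computation give no asymptotic advantage over counting paths.

Two restrictions deserve mention. First, when all layers have the same size, our results do not exclude that agents far beyond saturation, or a final agent who hears a whole layer, exceed the precision $1/V$. Second, we assumed bounded popularities. With heavy tails a single source can reach most of a layer long before saturation, and our control of the inherited deviations no longer applies.

\appendix

\section{Path Counts}\label{S:paths}

In the appendices $N$ is large, and $C,c$ are positive constants that depend only on $C_0$ and $\gamma$. We write $\VV$ for variance over the random graph, $\cF_k$ for the $\sigma$-field of the edges among the first $k$ layers, and $w(\mathcal S)=\sum_{j\in\mathcal S}w_j$. For $i\in\cL_k$ we have $\lambda_{vi}=a_vD_k\beta_i$. Moreover,
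\begin{equation}\label{E:basic}
\gamma\le d_k\le C_0^2,\qquad L_kD_k\ge\gamma^{k-1}N,\qquad\sum_{v\in\cL_{k+1}}\beta_va_vD_k=1 .
\end{equation}

Let $k_*$ be the first index with $D_{k_*}\ge N\log N$. If there is none, we attach auxiliary layers to $\cL_{n-1}$ until there is. These have size $L_{n-1}$, with $a_i=\gamma$, $b_i=1$ and $w_i=0$. They do not affect the original agents, and preserve (H1) and (H2) if we take $C_0\ge\gamma$. The symbols $\hat s$, $T$ and $V$ still refer to the original network. The series defining $T$ and $V$ have geometric tails and $n\to\infty$, so for any $k\to\infty$,
\begin{equation}\label{E:tails}
T_k\sim T,\qquad\sum_{l\le k}\sum_{i\in\cL_l}\bar\nu_i\beta_i^2\sim VT^2 .
\end{equation}

Put $\sigma_k=\sum_{l\le k}1/L_l$. By Eq.~\eqref{E:basic}, $k_*$ is of order $\log N$, $D_{k_*}\le CN\log N$, and hence $L_{k_*}\ge N^c$. Thus $\sigma_{k_*}\to0$. Finally, define
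\[
\pi_k=\sum_{i\in\cL_k}\beta_ip_i,\qquad q_v=\|p_v\|^2-\nu_v=\sum_jw_jf(j,v)\big(f(j,v)-1\big)\ge0 .
\]

\begin{lem}\label{L:mom}
Assume only (H1), (H2) and $\sigma_k\le1$. For $v\in\cL_k$ and $l\le k$:
\begin{enumerate}
\item[(a)] $\E\nu_v^2\le CD_k^2$ and $\E q_v\le CD_k^2/N$;
\item[(b)] $\ip\one{\pi_k}$ has mean $T_k$ and variance at most $C\sigma_k$;
\item[(c)] $\E\|\pi_k\|^2=\sum_{l'\le k}\sum_{i\in\cL_{l'}}\bar\nu_i\beta_i^2+O(\sigma_k/N)$;
\item[(d)] $\E\|\pi_k-\pi_l\|^2\le C(\gamma^{-l}+\sigma_k)/N$.
\end{enumerate}
\end{lem}

\begin{proof}
Given $\cF_l$, the vectors $p_v$ with $v\in\cL_{l+1}$ are independent. For any $\cF_l$-measurable $h$,
\begin{equation}\label{E:cond}
\E[p_v\mid\cF_l]=e_v+a_vD_l\pi_l,\qquad
\VV[\ip h{p_v}\mid\cF_l]=a_vD_l\sum_{i\in\cL_l}\beta_i\ip h{p_i}^2 .
\end{equation}
By Eq.~\eqref{E:basic}, $\E[\pi_{l+1}\mid\cF_l]=\pi_l+\sum_v\beta_ve_v$. This gives the mean in (b).

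Let $X_l=\E\|\pi_l\|^2$ and $Q_l=\sum_{i\in\cL_l}\beta_i\E q_i$. Summing the variance formula over an orthonormal basis gives
\[
\E q_v=a_v^2D_l^2X_l+a_vD_lQ_l,\qquad
X_{l+1}=X_l+\sum_{v\in\cL_{l+1}}\beta_v^2(\bar\nu_v+a_vD_lQ_l).
\]
Hence $X_l$ increases and $Q_{l+1}\le Q_l+CD_lX_l$. Since $Q_1=0$ and $D_l$ grows geometrically, $Q_l\le CD_lX_l$. Therefore
\[
0\le X_{l+1}-X_l-\sum_v\bar\nu_v\beta_v^2\le CX_l/L_{l+1}.
\]
The sum over $v$ is at most $C\gamma^{-l}/N$, and $\sigma_k\le1$. It follows that $X_l\le C/N$ for $l\le k$, which gives (c) and the bound on $\E q_v$. The conditional mean of $\pi_k-\pi_l$ given $\cF_l$ is supported beyond layer $l$, and so is orthogonal to $\pi_l$. Hence $\E\|\pi_k-\pi_l\|^2=X_k-X_l$, which gives (d).

Similarly, let $Y_l=\VV\ip\one{\pi_l}$ and $S_l=\sum_{i\in\cL_l}\beta_i\E\nu_i^2$. Eq.~\eqref{E:cond} gives
\[
\E\nu_v^2\le CD_l^2(1+Y_l)+a_vD_lS_l,\qquad
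Y_{l+1}=Y_l+\sum_v\beta_v^2a_vD_lS_l .
\]
As before, $S_l\le CD_l(1+Y_l)$, so $Y_{l+1}\le Y_l+C(1+Y_l)/L_{l+1}$. Since $Y_1=0$, we get $Y_k\le C\sigma_k$, and then the bound on $\E\nu_v^2$.
\end{proof}

We can apply (a) to the network that starts at layer $l$, with unit precisions in that layer and no other sources. For $l\le k\le k_*$ and $v\in\cL_k$, this gives
\begin{equation}\label{E:sub}
\E\sum_{j\in\cL_l}f(j,v)\le\frac{CD_k}{D_l},\qquad
\E\sum_{j\in\cL_l}f(j,v)\big(f(j,v)-1\big)\le\frac{CD_k^2}{D_l^2L_l}.
\end{equation}

We now fix
\[
J=\lceil(\log\log N)^2\rceil,\qquad\varepsilon=\gamma^{-J},\qquad\Gamma=(\log N)^{2J}.
\]
The numbers $D_J$, $\Gamma$ and $1/\varepsilon$ are $N^{o(1)}$, while $\varepsilon$ is smaller than any fixed negative power of $\log N$. Call agents in the first $J$ layers \textbf{low}, and the others \textbf{high}. Put
\[
\hat T=\ip\one{\pi_J},\qquad\hat V=\frac{\|\pi_J\|^2}{\hat T^2},\qquad
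\hat Q=\sum_{i\in\cL_J}\beta_iq_i,\qquad\rho(t)=\frac t{1+\hat Vt},
\]
with $\hat V=0$ if $\hat T=0$. Let $G\in\cF_J$ be the event that:
\begin{itemize}
\item $\hat T/T$ and $\hat V/V$ lie in $[1/2,2]$, and $\hat Q\le N^{-1/2}$;
\item within the first $J$ layers, at most $\Gamma$ paths start at any given agent, and at most $\Gamma$ end there.
\end{itemize}

\begin{lem}\label{L:low}
We have $\hat T/T\to1$ and $\hat V/V\to1$ in probability, and $\PP(G)\to1$.
\end{lem}

\begin{proof}
The claims about $\hat T$ and $\hat Q$ follow from Lemma~\ref{L:mom}. Let $M_k$ be the largest degree in the multigraph between $\cL_k$ and $\cL_{k+1}$, and put $\Pi=J\prod_{k<J}(1+M_k)$. This bounds the path counts in the definition of $G$, even after one edge is added. The degrees are Poisson with mean at most $C_0^2$, and the $M_k$ are independent. Hence $\E\Pi^6\le J^6(C\log N)^{6J}$, and $\PP(\Pi>\Gamma)\to0$.

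For a function $F$ of independent Poisson variables with means $\lambda_e$, the Poincar\'e inequality \citep[Chapter~18]{lp} states that $\VV F\le\sum_e\lambda_e\E(F^e-F)^2$. Here $F^e$ is the value of $F$ after variable $e$ is increased by one. Adding an edge changes at most $\Pi$ coordinates of $\pi_J$, and all coordinates lie in $[0,C\Pi/N]$ before and after. As $\sum_e\lambda_e\le CNJ$, we get $\VV\|\pi_J\|^2\le N^{-3+o(1)}$. Lemma~\ref{L:mom}(c) and Eq.~\eqref{E:tails} now give $\hat V/V\to1$.
\end{proof}

\begin{lem}\label{L:desc}
With probability tending to one, for all $k<k_*$, all $v\in\cL_{k+1}$ and all agents $j$,
\begin{equation}\label{E:tau}
\sum_{i\in\cL_k:\,f(j,i)>0}\lambda_{vi}\le\tau_k:=C\min\Big\{1,\frac{D_k(\log N)^2}N\Big\}.
\end{equation}
\end{lem}

\begin{proof}
Let $Z_k$ be the total popularity of the descendants of $j$ in $\cL_k$. The left side of Eq.~\eqref{E:tau} is $a_vZ_k/L_k$, which is always at most $C_0^2$. Put
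\[
z_k=C_0(\log N)^2\frac{L_kD_k}N\prod_{l\le k}(1+l^{-2}).
\]
In the layer containing $j$ we have $Z_k\le z_k$. From then on, given $\cF_k$, the variable $Z_{k+1}$ is a sum of independent terms in $[0,C_0]$, with mean at most $m_{k+1}Z_k$. Also $z_{k+1}=m_{k+1}z_k(1+(k+1)^{-2})$. If $Z_k\le z_k$, Chernoff's bound shows that $Z_{k+1}>z_{k+1}$ has conditional probability at most $e^{-cz_k/k^4}\le e^{-c(\log N)^2}$. A union bound over $j$ and $k$ finishes the proof.
\end{proof}

\section{Bottlenecks}\label{S:neck}

Let $W\le C_0NJ$ be the total precision of the low sources. Their contribution to $\Psi$ is
\[
\Psi_\low(h)=W-\sum_{j\text{ low}}w_j(1-h(j))^2 .
\]

\begin{prop}\label{P:neck}
Fix $0<\delta\le1/10$, and let $k_0>J$ satisfy $D_{k_0}\le N^{1/10}$. Let $\cA\subseteq\cL_{k_0}$ be determined by the edges downstream of layer $k_0$, with $\E|\cA|\le N^{1-\delta}$. Let $U_\cA$ be the span of all $p_\ell$ and $u_\ell$ with $\ell\in\cA$. Let $\alpha$ be the total attention of the agents in $\cL_{J+1}$ that have a descendant in $\cA$. Then, for large $N$,
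\[
\E\Big[1_G\Big(\max_{h\in U_\cA}\Psi_\low(h)-\rho(D_J\hat T\alpha)\Big)_+\Big]\le N^{1-\delta/20}.
\]
\end{prop}

The idea of bounding a quadratic loss from below by truncation and the theory of \citet{vc} appears in \citet{km}. The splitting of a dependent sum into independent classes follows \citet{janson}.

\begin{proof}
Put $R=N^{\delta/20}$ and $\varphi(t)=\min\{(1-t)^2,R^6\}$. Let $\cH$ be the $\sigma$-field of all edges except those from $\cL_J$ to $\cL_{J+1}$. It determines $G$, $\cA$ and $\alpha$. Let $\cB$ be the set of low sources $j$ with $f(j,i)\le1$ for all $i\in\cL_J$. On $G$,
\begin{equation}\label{E:B}
W-w(\cB)\le\sum_{i\in\cL_J}q_i\le CL_JD_J\hat Q\le N^{1/2+o(1)}.
\end{equation}

\emph{Step 1: Reduction to path vectors.}
Call $\ell$ tree-like if $f(j,\ell)\le1$ for every agent $j$. Such an agent has $u_\ell=p_\ell$. Indeed, by induction its inputs are indicator vectors of disjoint sets, and the projection of $\one$ onto their span is their sum.

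By Eq.~\eqref{E:sub}, an agent in $\cL_{k_0}$ fails to be tree-like with probability at most $CD_{k_0}^2/N\le CN^{-0.8}$. Let $\mathcal E$ be the set of sources that are ancestors of such an agent. The ancestors of $\ell$ have total precision at most $\nu_\ell$. By Lemma~\ref{L:mom}(a) and the Cauchy--Schwarz inequality,
\[
\E\,w(\mathcal E)\le CN\cdot N^{0.1}\cdot N^{-0.4}=CN^{0.7}.
\]
Outside $\mathcal E$, each $h\in U_\cA$ agrees with a vector $h_\xi=\sum_{\ell\in\cA}\xi_\ell p_\ell$. Thus
\begin{equation}\label{E:s1}
W-\Psi_\low(h)\ge\sum_{j\in\cB}w_j\varphi(h_\xi(j))-R^6w(\mathcal E).
\end{equation}

In the next two steps we condition on $\cH$, assume $G$, and write $\E'$ for the conditional expectation.

\emph{Step 2: Uniform concentration.}
The value $h_\xi(j)$ is the dot product of $\xi$ with the random vector $(f(j,\ell))_{\ell\in\cA}$. This vector depends only on the edges leaving the descendants of $j$ in $\cL_J$. Each $j$ shares such a descendant with at most $\Gamma^2$ sources. By greedy coloring, $\cB$ splits into at most $\Gamma^2+1$ classes, within each of which these vectors are independent.

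Consider $M$ independent random vectors $X_j$ in $\mathbb R^{|\cA|}$. Sets $H$ of the form $\{x:\xi\cdot x>t\}$ cut out at most $(M+1)^{|\cA|+1}$ subsets of any $M$ points. Symmetrization and the bound on the maximum of sub-Gaussian variables therefore give
\[
\E'\sup_H\Big|\sum_jw_j\big(1_H(X_j)-\E'1_H(X_j)\big)\Big|\le C\sqrt{M(|\cA|+1)\log(M+1)}.
\]
This does not require identical distributions. Since
\[
\varphi(t)=\int_0^{R^6}\big(1\{t>1+\sqrt y\}+1\{t<1-\sqrt y\}\big)\,dy,
\]
summing over the classes gives
\begin{equation}\label{E:s2}
\E'\sup_\xi\Big|\sum_{j\in\cB}w_j\big[\varphi(h_\xi(j))-\E'\varphi(h_\xi(j))\big]\Big|\le N^{o(1)}R^6\sqrt{N(|\cA|+1)}.
\end{equation}

\emph{Step 3: The expected loss.}
We claim that, uniformly in $\xi$,
\begin{equation}\label{E:s3}
\sum_{j\in\cB}w_j\E'\varphi(h_\xi(j))\ge W-\rho(D_J\hat T\alpha)-N^{o(1)}\big(NR^{-2}+R^2\sqrt N\big).
\end{equation}
If $\alpha=0$, then $h_\xi$ vanishes on low sources, and the claim follows from Eq.~\eqref{E:B}. Otherwise, let $z$ range over the agents in $\cL_{J+1}$ with a descendant in $\cA$. For low $j$,
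\[
h_\xi(j)=\sum_z\zeta_zf(j,z),\qquad\text{where }\zeta_z=\sum_{\ell\in\cA}\xi_\ell f(z,\ell).
\]
Put $B_j=D_J\pi_J(j)$. For $j\in\cB$, the $f(j,z)$ are independent Poisson variables with means $a_zB_j$. For every low source, either $B_j=0$ or $1/(C_0L_J)\le B_j\le C_0\Gamma/L_J$. In particular, $B_j\alpha\le C\Gamma$. Call $z$ large if $|\zeta_z|>R$, and put $\eta_j=B_j\sum_{z\text{ large}}a_z$.

Suppose first that $\eta_j>\Gamma^2R^{-2}$ for some $j\in\cB$. Then $\eta_j\ge c\Gamma R^{-2}$ for every $j\in\cB$ with $B_j>0$. Fix such a $j$. At least half of $\eta_j$ comes from coefficients of one sign, say positive. By Poisson thinning, $h_\xi(j)=X+X'$ with $X$ and $X'$ independent, where $X'=0$ with probability $e^{-\min\{\eta_j/2,1\}}$, and $X'>R$ otherwise. Whatever the value of $X$, one of these two alternatives forces $|h_\xi(j)|>R/2$. This event therefore has probability at least $c\min\{\eta_j,1\}$, and
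\[
\E'\varphi(h_\xi(j))\ge c\min\{\Gamma,R^2\}\ge1 .
\]
If $B_j=0$, then $\varphi(h_\xi(j))=1$. The left side of Eq.~\eqref{E:s3} is thus at least $w(\cB)$, and the claim follows from Eq.~\eqref{E:B}.

Now suppose that $\eta_j\le\Gamma^2R^{-2}$ for all $j\in\cB$. Let $h'(j)$ be the sum defining $h_\xi(j)$ with the large $z$ omitted. Independently of $h'(j)$, all omitted terms vanish with probability $e^{-\eta_j}$. Hence
\begin{equation}\label{E:omit}
\E'\varphi(h_\xi(j))\ge(1-\Gamma^2R^{-2})\,\E'\varphi(h'(j)).
\end{equation}
Let $\theta=\sum_{z\text{ not large}}a_z\zeta_z$. Then $h'(j)$ has mean $B_j\theta$, and its variance is at least $B_j\theta^2/\alpha$ by the Cauchy--Schwarz inequality. Also, $|h'(j)|$ is at most $R$ times a Poisson variable of mean $B_j\alpha$. Since $\varphi(t)\ge(1-t)^2-R^{-6}(1-t)^4$,
\[
\E'\varphi(h'(j))\ge\Big[(1-B_j\theta)^2+\frac{B_j\theta^2}\alpha\Big]-C\Gamma^4R^{-2}.
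\]
As $|\theta|\le R\alpha$, the bracket is at most $C\Gamma^2R^2$ for every low source. By Eq.~\eqref{E:B}, its weighted sums over $\cB$ and over all low sources differ by at most $R^2N^{1/2+o(1)}$. With $\theta'=D_J\hat T\theta$, the latter sum is
\[
W-2\theta'+\theta'^2\Big(\hat V+\frac1{D_J\hat T\alpha}\Big)\ge W-\rho(D_J\hat T\alpha).
\]
Together with Eq.~\eqref{E:omit}, this proves the claim.

Finally, we combine Eqs.~\eqref{E:s1}--\eqref{E:s3} and average over $\cH$, using Jensen's inequality in Eq.~\eqref{E:s2}. The expectation in the proposition is at most
\[
N^{o(1)}\big(R^6N^{0.7}+R^6N^{1-\delta/2}+NR^{-2}+R^2\sqrt N\big)=N^{1-\delta/10+o(1)}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{T:agent}}\label{S:agent}

We prove Eq.~\eqref{E:agent} for all $k\le k_*$. Call $v\in\cL_k$ \textbf{early} if $D_k\le\varepsilon N$, and \textbf{late} otherwise. For late $v$, put
\[
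\alpha_v=\sum_{z\in\cL_{J+1}}a_zf(z,v),\qquad
\alpha_v'=\sum_{z\in\cL_{J+1}}a_zf(z,v)\big(f(z,v)-1\big),
\]
and $\hat\nu_v=D_J\hat T\alpha_v$. By Eqs.~\eqref{E:basic} and \eqref{E:sub},
\begin{equation}\label{E:alpha}
D_J\E\alpha_v\le CD_k,\qquad
D_J\E\alpha_v'+\E\sum_{j\text{ high}}f(j,v)^2\le C\varepsilon D_k\log N .
\end{equation}
We apply Proposition~\ref{P:step} with $\omega_v=1$ for early agents and $\omega_v=1+\hat V\hat\nu_v$ for late agents. These numbers do not decrease along edges. For $v\in\cL_k$, the deviation $\Delta_v$ is $\cF_k$-measurable and supported on the ancestors of $v$.

\begin{lem}\label{L:gain}
Let $v\in\cL_k$ with $k\le k_*$. If $v$ is early, then $\E g_v\le C\varepsilon D_k$. If $v$ is late, then $\E[1_Gg_v]\le C\varepsilon D_k\log N$.
\end{lem}

\begin{proof}
Vectors in the range of $P_v$ are supported on the ancestors of $v$. For early $v$, this gives
\[
g_v\le\sum_{j:\,f(j,v)>0}w_j(1-f(j,v))^2\le q_v,
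\]
and Lemma~\ref{L:mom}(a) applies.

For late $v$, let $k_0$ be the last layer with $D_{k_0}\le N^{1/10}$, so that $J<k_0<k$. Let $\cA$ be the set of ancestors of $v$ in that layer. By Eq.~\eqref{E:sub}, $\E|\cA|\le CN^{0.9}\log N$. Thus Proposition~\ref{P:neck} applies with $\delta=1/20$, and $\alpha\le\alpha_v$.

The vector $h=t_v+P_v(\one-t_v)$ satisfies $\Psi(h)-\Psi(t_v)=g_v$. It is supported on the ancestors of $v$. On low sources it agrees with a vector in $U_\cA$, because $p_v$ and all inputs of $v$ do. For a high ancestor $j$ we have $(1-t_v(j))^2\le f(j,v)^2$. Therefore
\[
g_v\le\Big[\max_{U_\cA}\Psi_\low-\rho(\hat\nu_v)\Big]+\big[\rho(\hat\nu_v)-\Psi_\low(t_v)\big]+C_0\sum_{j\text{ high}}f(j,v)^2 .
\]
Since $\rho$ is increasing, the expectation of the first term on $G$ is at most $N^{1-1/400}\le\varepsilon D_k$. The third term is covered by Eq.~\eqref{E:alpha}.

For the second term, the restriction of $p_v$ to low sources is
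\begin{equation}\label{E:plow}
p_v^\low=\sum_{z\in\cL_{J+1}}f(z,v)\sum_{i\in\cL_J}A_{zi}p_i .
\end{equation}
Given $\cH$, its mean is $\alpha_vD_J\pi_J$. On $G$ we thus have $\E[\ip\one{p_v^\low}\mid\cH]=\hat\nu_v$ and
\[
\E[\|p_v^\low\|^2\mid\cH]=\hat V\hat\nu_v^2+(\alpha_v+\alpha_v')D_J(\hat T+\hat Q).
\]
Substituting $t_v=p_v/\omega_v$ gives
\[
\rho(\hat\nu_v)-\E[\Psi_\low(t_v)\mid\cH]=\omega_v^{-2}D_J\big[\alpha_v'\hat T+(\alpha_v+\alpha_v')\hat Q\big].
\]
On $G$ this is at most $CD_J(\alpha_v'+N^{-1/2}\alpha_v)$, and Eq.~\eqref{E:alpha} completes the proof.
\end{proof}

Let $G_k\in\cF_k$ be the event that Eq.~\eqref{E:tau} holds for all layers up to $k$ and, if $k\ge J$, that $G$ holds. For $k<k_*$ these events decrease, and $\PP(G_{k_*-1})\to1$ by Lemmas~\ref{L:low} and~\ref{L:desc}.

\begin{lem}\label{L:dev}
For $k<k_*$ and $v\in\cL_{k+1}$, we have $\E[1_{G_k}\|\Delta_v\|^2]\le\varepsilon(\log N)^CD_k$.
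\end{lem}

\begin{proof}
On $G_k$, the Cauchy--Schwarz inequality and Eq.~\eqref{E:tau} give, for each source $j$,
\[
\Big(\sum_i\lambda_{vi}|\Delta_i(j)|\Big)^2\le\tau_k\sum_i\lambda_{vi}\Delta_i(j)^2 .
\]
Hence, on $G_k$,
\begin{align*}
\E\Big[\Big\|\sum_iA_{vi}|\Delta_i|\Big\|^2\;\Big|\;\cF_k\Big]
&=\sum_i\lambda_{vi}\|\Delta_i\|^2+\Big\|\sum_i\lambda_{vi}|\Delta_i|\Big\|^2\\
&\le(1+\tau_k)\sum_i\lambda_{vi}\|\Delta_i\|^2 .
\end{align*}
Put $\Theta_k=\sum_{i\in\cL_k}\beta_i\E[1_{G_k}\|\Delta_i\|^2]$. Proposition~\ref{P:step} and Lemma~\ref{L:gain} give
\begin{equation}\label{E:rec}
\E[1_{G_k}\|\Delta_v\|^2]\le C\varepsilon D_k\log N+(1+\tau_k)a_vD_k\Theta_k .
\end{equation}
Multiplying by $\beta_v$ and summing, we get $\Theta_{k+1}\le(1+\tau_k)\Theta_k+C\varepsilon\log N$. Here $\Theta_1=0$ and $k_*\le C\log N$. Since $D_k$ grows geometrically up to $CN\log N$, we have $\sum_{k<k_*}\tau_k\le C\log\log N$. Thus $\Theta_k\le\varepsilon(\log N)^C$, and the lemma follows from Eq.~\eqref{E:rec}.
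\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:agent}]
Let $v\in\cL_k$ with $k\le k_*$. Call a quantity negligible if it is $o_P(D_k(\log N)^{-K})$ for every fixed $K$. We have $\nu_v=O_P(D_k)$, and
\[
|r_v-\nu_v/\omega_v|=|\ip\one{\Delta_v}|\le\sqrt{\nu_v}\,\|\Delta_v\|,
\]
which is negligible by Lemma~\ref{L:dev}.

We next show that $\nu_v/\omega_v-\rho(\nu_v)$ is negligible. For early $v$, it is at most $\hat V\nu_v^2=O_P(\varepsilon D_k)$. For late $v$, its absolute value is at most $\hat V\nu_v|\nu_v-\hat\nu_v|$, and $\hat V\nu_v=O_P(\log N)$. The contribution of high sources to $\nu_v$ is negligible by Eq.~\eqref{E:alpha}. By Eq.~\eqref{E:plow}, the contribution of low sources has mean $\hat\nu_v$ given $\cH$. On $G$, its conditional variance is
\[
(\alpha_v+\alpha_v')D_J\sum_{i\in\cL_J}\beta_i\nu_i^2\le C\Gamma D_J(\alpha_v+\alpha_v')=O_P(N^{1+o(1)}).
\]
As $D_k\ge N^{1-o(1)}$, the difference $\nu_v-\hat\nu_v$ is negligible.

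Thus $r_v-\rho(\nu_v)=o_P(\min\{D_k,N\})$. By Lemma~\ref{L:low}, replacing $\hat V$ by $V$ changes $\rho(\nu_v)$ by a factor $1+o_P(1)$. Since $\rho(\nu_v)=O_P(\min\{D_k,N\})$, Eq.~\eqref{E:agent} follows.
\end{proof}

\section{Proof of Theorem~\ref{T:upper}}\label{S:upper}

We find an agent in $\cL_{k_*}$ who has precision close to $1/V$, and whose precision the final agent can match. If $k_*\le n-1$, let $\mathcal R$ be the set of agents in $\cL_{k_*}$ with a path to the final agent. Otherwise let $\mathcal R=\cL_{k_*}$. In both cases $r\ge r_v$ for $v\in\mathcal R$. In the second case, this is because the vectors of the auxiliary agents lie in the span of those in $\cL_{n-1}$.

We first show that $|\mathcal R|\to\infty$ in probability. This is clear if $k_*\ge n-1$. Otherwise, let $Z_k$ now be the total attention of the agents in $\cL_k$ with a path to the final agent. For a small constant $\theta>0$, we have $Z_{n-1}\ge\theta d_{n-1}L_{n-1}$. Suppose that $Z_k\ge\theta d_kL_k$. Given the edges downstream of layer $k$, each $i\in\cL_{k-1}$ has a path to the final agent independently, with probability
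\[
1-e^{-b_iZ_k/L_{k-1}}\ge1-e^{-b_i\theta\gamma}\ge\sqrt\gamma\,\theta b_i,
\]
provided $\theta$ is small enough. The conditional mean of $Z_{k-1}$ is then at least $\sqrt\gamma\,\theta d_{k-1}L_{k-1}$. By Hoeffding's inequality, $Z_{k-1}\ge\theta d_{k-1}L_{k-1}$ except with probability $e^{-cL_{k-1}}$. By (H3), $|\mathcal R|\ge cL_{k_*}$ with probability tending to one.

Fix $M,\Lambda\ge1$, and consider the first $M$ agents of $\mathcal R$. Eq.~\eqref{E:agent} holds for every sequence of agents in $\cL_{k_*}$, and hence uniformly over that layer. Since $\mathcal R$ is independent of $\cF_{k_*}$, it holds for these $M$ agents.

Put $k=k_*-1$. By Lemma~\ref{L:mom}, with probability at least $1-C/\Lambda-o(1)$,
\[
T/2\le\ip\one{\pi_k}\le2T\qquad\text{and}\qquad\sum_{i\in\cL_k}\beta_i\nu_i^2\le\Lambda D_k .
\]
Condition on $\cF_k$ and $\mathcal R$, and assume these bounds. By Eq.~\eqref{E:cond}, the $M$ variables $\nu_v$ are independent, with means at least $cD_k$ and second moments at most $C\Lambda D_k^2$. By the Paley--Zygmund inequality, each exceeds $cN\log N$ with probability at least $c/\Lambda$. If one of them does, Eq.~\eqref{E:agent} gives $r\ge r_v=(1+o_P(1))/V$. Therefore, for every $\eta>0$,
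\[
\limsup_{N\to\infty}\PP\big(r<(1-\eta)/V\big)\le C/\Lambda+(1-c/\Lambda)^M .
\]
Letting $M\to\infty$ and then $\Lambda\to\infty$ proves the theorem. \qed

\section{Proof of Theorem~\ref{T:exact} and Its Corollaries}\label{S:exact}

\begin{proof}[Proof of Theorem~\ref{T:exact}]
We may assume $\delta\le1/10$. Since $D_{k_0}\ge N/L_{k_0}\ge N^\delta$, we have $J<k_0<k_*$. Take $\cA=\cL_{k_0}$, and let $U$ be the span of $U_\cA$ and all $e_j$ with $j$ high. The space $U$ contains $\pi_{k_0}$ and the vector $u$ of the final agent. By condition (ii), the high sources have total precision at most $C\varepsilon N$. Proposition~\ref{P:neck} and Lemma~\ref{L:low} give
\[
r=\Psi(u)\le\Psi(P_U\one)\le1/\hat V+o_P(N)=(1+o_P(1))/V .
\]
With Theorem~\ref{T:upper}, this proves the first statement.

By Lemmas~\ref{L:mom} and~\ref{L:low}, $\ip\one{\pi_{k_0}}=(1+o_P(1))T$ and $\|\pi_{k_0}\|^2=(1+o_P(1))VT^2$. Hence $\Psi(\pi_{k_0}/(VT))=(1+o_P(1))/V$. By Eq.~\eqref{E:pyth}, both $u$ and $\pi_{k_0}/(VT)$ lie within $o_P(\sqrt N)$ of $P_U\one$. Using Lemma~\ref{L:mom}(d), we obtain
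\begin{equation}\label{E:weights}
\|u/r-\pi_J/T\|^2=o_P(1/N).
\end{equation}

If $\sigma_{n-1}\to0$, Lemma~\ref{L:mom}(b,d) allows us to replace $\pi_J/T$ here by $h=\pi_{n-1}/\ip\one{\pi_{n-1}}$. The vector $h$ represents $\hat s_{\rm naive}$, because popularities in $\cL_{n-1}$ are equal. So $\Var(\hat s-\hat s_{\rm naive})=\|u/r-h\|^2=o_P(V)$. Condition (ii) gives $\|\one\|^2\le CN$, and therefore
\[
\sum_jw_j|u(j)/r-h(j)|\le\|\one\|\,\|u/r-h\|=o_P(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:fraction}]
We have $d_k=d$ and $m_k\ge m(1-1/L_{k-1})$, so (H2) holds for large $N$. In (b), condition (H3) is immediate. In (a), the widths shrink geometrically and $L_{n-1}\to\infty$, while $n\ge c'\log N$ for some $c'>0$. This gives (H3), $\sigma_{n-1}\to0$, and convergence, with $k_0$ a small multiple of $\log N$.

Finally, $T=1$ and $\bar\nu_i=d^{k-1}$ on $\cL_k$. By dominated convergence,
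\[
NV\to\chi\sum_{k\ge1}m^{1-k}=\frac{\chi m}{m-1}.
\]
The claims follow from Theorems~\ref{T:upper} and~\ref{T:exact}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:bias}]
The bias is $\ip\mu{u/r}$, which equals $\ip\mu{\pi_J}/T+o_P(1)$ by Eq.~\eqref{E:weights}. The sequence $\ip\mu{\pi_k}$, $k\ge2$, is a martingale. Since $|\ip\mu{p_i}|\le\nu_i$, Eq.~\eqref{E:cond} shows that its increments have no larger variance than those of $\ip\one{\pi_k}$. By Lemma~\ref{L:mom}(b), the bias is therefore $\ip\mu{\pi_2}/\ip\one{\pi_2}+o_P(1)$. Second-layer agents are equally popular, so $\pi_2(j)$ is proportional to $o_j$.
\end{proof}

\end{document}
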